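\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\def\mA{\ve{A}}\def\mB{\ve{B}}\def\mD{\ve{D}}\def\mH{\ve{H}}\def\mI{\ve{I}}
\def\mL{\ve{L}}\def\mN{\ve{N}}\def\mP{\ve{P}}\def\mQ{\ve{Q}}\def\mR{\ve{R}}
\def\mW{\ve{W}}\def\mX{\ve{X}}\def\mY{\ve{Y}}\def\mZ{\ve{Z}}
\def\bP{\bar{\ve{P}}}

\title[The Limits of Concentration for Randomized Projection Methods]
{Two Nearly Parallel Rows: The Limits of Concentration for Randomized Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

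\begin{document}

\begin{abstract}
Anderson, Collins, Haddock, Lok and Rebrova control the moments and the variance of the randomized Kaczmarz error by the parameters $\mu_p=\|\E[\mY^{\otimes p}]\|$, where $\mY$ is the random projection applied in one step. They show that no $\mu_p$ exceeds the Strohmer--Vershynin rate, and ask how these parameters depend on the matrix.

We determine the worst case asymptotically, for all $p$ at once. For matrices with $m$ unit rows and $s=\sigma_{\min}^2\in(0,1)$, an example with one pair of nearly parallel rows has $m(1-\mu_p)\le 1-(1-s)^p$. We prove that every such matrix satisfies the reverse inequality up to a factor that is at least $3/4$ and is $1-O(s^{1/5})$, uniformly in $p$ and in the size of the matrix. A second example shows that the factor cannot be replaced by $1$. The bound extends to nonuniform sampling and to projections of any rank. As a consequence, we find the worst-case number of iterations needed for accuracy $\varepsilon\le1/2$ at every confidence level above $1/2$, with its leading constant as $s\to0$, provided that the number $n$ of columns satisfies $ns\to0$ or $\log n=o(\log(1/\varepsilon))$.
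\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A randomized linear solver is usually run once, so it matters how likely that one run is to be slow. The basic example is the randomized Kaczmarz (RK) method for a consistent system $\mA\ve{x}=\ve{b}$ of full column rank. It samples a row $\ve{a}_i$ with probability $\|\ve{a}_i\|^2/\|\mA\|_F^2$ and projects the error $\ve{e}_k=\ve{x}_k-\ve{x}^*$ onto $\ve{a}_i^\perp$. Strohmer and Vershynin~\cite{SV} proved that
\begin{equation}\label{eq:SV}
\E\|\ve{e}_k\|^2\le r^k\|\ve{e}_0\|^2,\qquad r=1-\sigma_{\min}^2(\mA)/\|\mA\|_F^2 .
\end{equation}

Anderson, Collins, Haddock, Lok and Rebrova~\cite{ACHLR} studied the fluctuations of the error. For a recursion $\ve{e}_k=\mY_k\ve{e}_{k-1}$ with i.i.d.\ matrices $\mY_k\sim\mY$, they introduced
\[
\mu_p:=\big\|\E[(\mY^\top\mY)^{\otimes p}]\big\|
\]
and proved that $\E\|\ve{e}_k\|^{2p}\le\mu_p^k\|\ve{e}_0\|^{2p}$. In particular, the variance of $\|\ve{e}_k\|^2$ decays at least like $\mu_2^k$. For RK they showed that $\mu_p\le r$ for every $p$, observed numerically that $\mu_2\approx r^2$ for nearly square Gaussian matrices, and left the relation between $\mu_p$ and $\mA$ for future work. They also gave a lower bound $m^{-(k-1)}$ on deviation probabilities for systems with $m$ unit rows. This shows that the decay in $k$ is at best exponential, but does not identify the exponent. Our aim is to find how far the exponents in these bounds can be improved.

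We work with the following class. Let $\mP_1,\dots,\mP_m$ be orthogonal projections on $\R^n$, of any ranks, and put $\bP_i=\mI-\mP_i$. A \emph{randomized projection method} is a recursion $\ve{e}_k=\mY_k\ve{e}_{k-1}$ in which $\ve{e}_0$ is fixed, the $\mY_k\sim\mY$ are i.i.d., and $\mY=\bP_i$ when index $i$ is drawn, which happens with probability $\pi_i>0$. Then $\mu_p=\|\E[\mY^{\otimes p}]\|$. We write
\begin{equation}\label{eq:s}
r:=\|\E\mY\|,\qquad \pi_*:=\min_i\pi_i,\qquad s:=\frac{1-r}{\pi_*}.
\end{equation}
For RK, $r$ is the rate in~\eqref{eq:SV} and $s=\sigma_{\min}^2(\mA)/\min_i\|\ve{a}_i\|^2$, which is at most $1$ for every square matrix. If the rows have unit norm, then $\pi_*=1/m$ and $s=\sigma_{\min}^2(\mA)$. The class also contains block Kaczmarz methods, and the randomized Gauss--Seidel (RGS) method~\cite{LL} acting on residual errors in the range of $\mA$. For RGS, columns take the place of rows.

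\subsection{Simple two-row lower bound}
We begin with a system for which the law of the error is explicit.

\begin{lemma}\label{lem:two}
Let $3\le n\le m$ and $0<s<1$. There are a matrix $\mA\in\R^{m\times n}$ with unit rows and $\sigma_{\min}^2(\mA)=s$, and a unit vector $\ve{e}_0$, for which RK satisfies
\begin{equation}\label{eq:two}
\|\ve{e}_k\|=(1-s)^{B_k}\ \text{ with }B_k\sim\mathrm{Bin}(k,1/m),
\qquad
\mu_p\ge1-\frac{1-(1-s)^p}{m}\ \text{ for all }p\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Take unit vectors $\ve{a}_1,\ve{a}_2$ in the plane of the first two coordinates with $\ve{a}_1^\top\ve{a}_2=1-s$. Choose the other rows among the remaining $n-2$ standard basis vectors, using each at least once. The eigenvalues of $\mA^\top\mA$ are $s$, $2-s$ and positive integers.

Let $\ve{v}_1\perp\ve{a}_1$ and $\ve{v}_2\perp\ve{a}_2$ be unit vectors in that plane with $\ve{v}_1^\top\ve{v}_2=1-s$. Row $2$ maps $\ve{v}_1$ to $(1-s)\ve{v}_2$, and every other row fixes $\ve{v}_1$. The same holds with $1$ and $2$ exchanged. This gives the first claim for $\ve{e}_0=\ve{v}_1$. It also shows that $\ve{v}_1^{\otimes p}+\ve{v}_2^{\otimes p}$ is an eigenvector of $\E[\mY^{\otimes p}]$ with eigenvalue $1-(1-(1-s)^p)/m$.
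\end{proof}

In this example all progress comes from jumps of one size, which occur on average once per $m$ iterations. One might expect that many interacting rows, or many small singular values, could produce much heavier tails. We show that they cannot.

\subsection{Contributions}\label{subsec:contributions}
Our first result is an explicit bound that is effective for moments of low order.

\begin{theorem}\label{thm:explicit}
For a randomized projection method with $0<s<1$ and every integer $p\ge1$,
\begin{equation}\label{eq:explicit}
r^p\le\mu_p\le1-\frac{p(1-r)}{1+(p-1)s}\le r^{p/(1+(p-1)s)} .
\end{equation}
Moreover, $\Var(\|\ve{e}_k\|^2)\le n\,r^{4k/(1+3s)}\|\ve{e}_0\|^4$ for all $k$.
\end{theorem}

The proof is in Subsection~\ref{subsec:moments}. For $p=2$ we get $2/(1+s)\le\log_r\mu_2\le2$. This accounts for the observation $\mu_2\approx r^2$ in~\cite[Figure~2]{ACHLR}, because nearly square Gaussian matrices have small $s$. For small $s$ the variance decays at a rate close to $r^4$, whereas the rate $\mu_2$ used in~\cite{ACHLR} is never below $r^2$.

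Tail probabilities on the large deviation scale are governed by moments of order $p=\theta/s$. As $s\to0$, the bound~\eqref{eq:explicit} and Lemma~\ref{lem:two} place the worst value of $(1-\mu_p)/\pi_*$ between $\theta/(1+\theta)$ and $1-e^{-\theta}$. Our main result shows that the example gives the right answer.

\begin{theorem}\label{thm:main}
For a randomized projection method with $0<s<1$ and every integer $p\ge1$,
\begin{equation}\label{eq:main}
\mu_p\le1-\pi_*(1-\zeta_p)\big(1-(1-s)^p\big),
\qquad
\zeta_p:=\min\Big\{\tfrac14,\ 200\,s\min(p,1/s)^{4/5}\Big\}.
\end{equation}
In particular, $\zeta_p\le200s^{1/5}$ for all $p$, $m$ and $n$.
\end{theorem}

We prove this in Subsection~\ref{subsec:sharp}. For RK with unit rows, \eqref{eq:main} differs from~\eqref{eq:two} only by the factor $1-\zeta_p$. Hence, when $s\to0$ and $ps\to\theta$, the worst value of $m(1-\mu_p)$ tends to $1-e^{-\theta}$, the Laplace exponent of a Poisson process, however the size of the matrix varies. The constants $200$ and $1/5$ are not optimized; for moderate $s$ one should use~\eqref{eq:explicit} or the factor $3/4$. The next example, treated in Subsection~\ref{subsec:equi}, shows that some such factor is necessary.

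\begin{proposition}\label{prop:equi}
Fix $0<s<1$ and an integer $p\ge2$. For RK on an $m\times m$ matrix whose rows are unit vectors with all pairwise inner products equal to $1-s$, we have $\sigma_{\min}^2(\mA)=s$ for $m\ge2$, and
\[
\limsup_{m\to\infty}\ m(1-\mu_p)\le1-\frac{(1-s)^p}{1-s^p}<1-(1-s)^p .
\]
\end{proposition}

For $p=2$ the middle expression equals $2s/(1+s)$, so the first upper bound in~\eqref{eq:explicit} is attained in the limit for every $s$.

Finally, we turn to confidence bounds. Let $K$ be the least $k$ such that RK satisfies
\[
\PP\big(\|\ve{e}_k\|\ge\varepsilon\|\ve{e}_0\|\big)\le\delta
\]
for every $\mA\in\R^{m\times n}$ with unit rows and $\sigma_{\min}^2(\mA)=s$, and every $\ve{e}_0\ne\ve{0}$. For $a>0$ and $b\ge0$, put
\begin{equation}\label{eq:T}
T(a,b):=\inf_{\theta>0}\frac{a\theta+b}{\Lambda(\theta)},
\qquad
\Lambda(\theta):=-\log\Big(1-\frac{1-e^{-\theta}}m\Big).
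\end{equation}

\begin{theorem}\label{thm:tail}
There is an absolute constant $C$ with the following property. Let $3\le n\le m$, $s,\varepsilon\in(0,1/2]$ and $\delta\in(0,1/2)$, and put $a=s^{-1}\log(1/\varepsilon)$ and $b=\log(1/\delta)$. Then
\[
1-C\sqrt{s\log(1/s)}\ \le\ \frac{K}{T(a,b)}\ \le\ (1+Cs^{1/5})\min\Big\{1+\frac{\log n}{4\log(1/\varepsilon)},\ e^{2(ns)^{1/3}}\Big\}.
\]
\end{theorem}

This is proved in Section~\ref{sec:tail}. Thus $K\sim T(a,b)$ as $s\to0$, uniformly in $m$ and $\delta$, if either $ns\to0$ or $\log n=o(\log(1/\varepsilon))$. The count is essentially the Chernoff estimate for the number of trials needed to see $a$ successes of probability $1/m$, and $T(a,b)\le m(\sqrt a+\sqrt b)^2$. In comparison, the bounds of Markov type in~\cite[Lemma~1.1 and Theorem~1.3(a)]{ACHLR} require about $m(2a+b/s)$ iterations.

\subsection{Related work}
Kronecker products were used to express the mean squared error of RK by Agaskar, Wang and Lu~\cite{AWL}; see also~\cite{BW}. The identification of even moment rates with spectral radii of expected Kronecker powers is standard for matrix products~\cite{Pro,BN}, and Lemma~\ref{lem:moment} below is a version of it. Other moment and concentration estimates that apply to RK appear in~\cite{PP,HNTW}. The high-probability bounds for coordinate descent in~\cite{RT,LX} use Markov's inequality in the strongly convex case, so $\log(1/\delta)$ is multiplied there by the condition number. Recent worst-case analyses of Kaczmarz methods treat the expected residual without a condition number~\cite{DD1,DD2} and the cyclic order~\cite{YD}. We know of no earlier result that identifies the worst-case tail exponent. Two lines of work are especially close to ours.

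\smallskip
\emph{1. Mean-square rates for coordinate descent.}
For column-normalized RGS, the rate $1-2s/(n(1+s))$ given by~\eqref{eq:explicit} at $p=2$ is the rate of Nesterov~\cite[Theorem~5]{Nes}. Lee and Wright~\cite{LW} studied the Gram matrix $s\mI+(1-s)\ve{1}\ve{1}^\top$ of Proposition~\ref{prop:equi}, and noted that it makes Nesterov's one-step estimate an equality. We therefore do not claim the mean-square rate or this matrix as new. Our contribution concerns $p>2$, and above all $p$ of order $1/s$.

\smallskip
\emph{2. Gap amplification and conditioning.}
Theorem~\ref{thm:main} describes how the least eigenvalue of a sum of projections grows when each term is tensored with itself. Bergamaschi, Metger, Vidick and Zhang~\cite{BMVZ} analyze a different amplification, in which the terms on different tensor factors are chosen by an expander walk. They use the second moment method and an argument of de Finetti type, and both ideas have counterparts here. The device of measuring a few factors of a symmetric state to remove correlations goes back to Raghavendra and Tan~\cite{RTan} in the classical setting and to Brand\~ao and Harrow~\cite{BH} in the quantum one. We apply it to one vector of conditional probabilities, whose bounded Euclidean norm keeps the estimate independent of the dimension.

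\subsection{Notation}
Bold letters denote vectors and matrices, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The size of an identity matrix $\mI$ is determined by its context. We write $\mX\preceq\mB$ if $\mB-\mX$ is positive semidefinite. This order is preserved by taking a Kronecker product with a positive semidefinite matrix. We set
\[
w_i:=\frac{\pi_i}{\pi_*}\ge1,\qquad
\mH:=\sum_iw_i\mP_i,\qquad
\mL_p:=\sum_iw_i(\mI-\bP_i^{\otimes p}),\qquad
\gamma_p:=\lambda_{\min}(\mL_p).
\]
Then $\mu_p=1-\pi_*\gamma_p$, $\gamma_1=\lambda_{\min}(\mH)=s$, and $\mP_i\preceq\mH$ for each $i$. We assume $0<s<1$ unless we say otherwise.

\section{Moments of Projection Methods}\label{sec:moments}
Subsection~\ref{subsec:moments} relates $\mu_p$ to the moments of the error and proves the explicit bound. Subsection~\ref{subsec:sharp} proves the sharp bound by estimating $\gamma_{p+1}-\gamma_p$, and Subsection~\ref{subsec:equi} gives the second example.

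\subsection{Bounds on the moments and variance}\label{subsec:moments}
For even $p$, the parameter $\mu_p$ is the exact decay rate of the $p$th moment.

\begin{lemma}\label{lem:moment}
For even $p$ and all $k$,
\[
n^{-p/2}\mu_p^k\le\sup_{\|\ve{e}_0\|=1}\E\|\ve{e}_k\|^p\le c_{n,p}\,\mu_p^k,
\qquad c_{n,p}:=\min\big\{n^{p/4},e^{\sqrt{np}/2}\big\}.
\]
\end{lemma}

\begin{proof}
Let $\mZ_k=\mY_k\cdots\mY_1$. Then $\E[\mZ_k^{\otimes p}]=(\E[\mY^{\otimes p}])^k$ has norm $\mu_p^k$. Hence $\mu_p^k\le\E\|\mZ_k\|_F^p$, and the power mean inequality over the columns of $\mZ_k$ gives the lower bound.

Let $\ve{u}$ be uniform on the unit sphere and $\ve{t}=\E[\ve{u}^{\otimes p}]/\E[u_1^p]$. Then $\|\ve{x}\|^p=\ve{t}^\top\ve{x}^{\otimes p}$ for all $\ve{x}$, so $\E\|\ve{e}_k\|^p\le\|\ve{t}\|\mu_p^k\|\ve{e}_0\|^p$. Also
\[
\|\ve{t}\|^2=\frac1{\E[u_1^p]}=\prod_{j=0}^{p/2-1}\frac{n+2j}{1+2j}.
\]
Each factor is at most $n$. Since $\log(1+x)\le\sqrt x$, the logarithm of the product is also at most $\sqrt n\sum_{j<p/2}(1+2j)^{-1/2}\le\sqrt{np}$.
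\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Write $\mX^{(j)}$ for $\mX$ acting on the $j$th factor of $(\R^n)^{\otimes p}$. Put
\[
\mN_i=\sum_j\mP_i^{(j)},\qquad \mN=\sum_iw_i\mN_i=\sum_j\mH^{(j)}\succeq ps\,\mI .
\]
Since $\mP_i\preceq\mH$ and the $\mH^{(j)}$ commute,
\[
\sum_iw_i\mN_i^2=\mN+\sum_{j\ne l}\sum_iw_i\mP_i^{(j)}\mP_i^{(l)}
\preceq\mN+\sum_{j\ne l}\mH^{(j)}\mH^{(l)}\preceq\mN+\frac{p-1}p\mN^2 .
\]
We also have $\bP_i^{\otimes p}\mN_i=\ve{0}$. So for a unit vector $\ve{v}$, the Cauchy--Schwarz inequality gives
\[
1=\Big(\sum_iw_i\,\ve{v}^\top(\mI-\bP_i^{\otimes p})\mN_i\mN^{-1}\ve{v}\Big)^2
\le\ve{v}^\top\mL_p\ve{v}\,\sum_iw_i\|\mN_i\mN^{-1}\ve{v}\|^2
\le\ve{v}^\top\mL_p\ve{v}\,\Big(\frac1{ps}+\frac{p-1}p\Big).
\]
Therefore
\begin{equation}\label{eq:second}
\gamma_p\ge\frac{ps}{1+(p-1)s}.
\end{equation}
This is the middle inequality of~\eqref{eq:explicit}. The last one is Bernoulli's inequality, as $p/(1+(p-1)s)\ge1$. For the first, take a unit vector $\ve{x}$ with $\ve{x}^\top\E[\mY]\ve{x}=r$; then $\mu_p\ge\E(\ve{x}^\top\mY\ve{x})^p\ge r^p$ by Jensen's inequality. Finally, Lemma~\ref{lem:moment} gives $\Var(\|\ve{e}_k\|^2)\le\E\|\ve{e}_k\|^4\le n\mu_4^k\|\ve{e}_0\|^4$.
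\end{proof}

\begin{remark}
In Lemma~\ref{lem:two}, the variance of $\|\ve{e}_k\|^2$ equals
\[
\Big(1-\frac{1-(1-s)^4}m\Big)^k-\Big(1-\frac{1-(1-s)^2}m\Big)^{2k}.
\]
The first term dominates as $k\to\infty$, and its base is at least $r^4$. So the exponent $4/(1+3s)$ in Theorem~\ref{thm:explicit} cannot be replaced by a number larger than $4$.
\end{remark}

\begin{remark}
No improvement on~\cite{ACHLR} is possible at $s=1$. If $\mA=\mI$ and $\ve{e}_0$ is a standard basis vector, then $\mu_p=r$ for all $p$, and $\|\ve{e}_k\|^2$ is a Bernoulli variable with mean $r^k$. With $\eta=\lambda_{\min}(\E[\mY^\top\mY])=r$, its variance is exactly $\mu_2^k-\eta^{2k}$. This is the bound that the proof of~\cite[Theorem~1.2]{ACHLR} establishes. The statement there has $\eta^k$ in place of $\eta^{2k}$, and this example shows that the exponent $2k$ is needed.
\end{remark}

\subsection{The sharp bound on $\mu_p$}\label{subsec:sharp}
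Expanding the last tensor factor gives
\begin{equation}\label{eq:rec}
\mL_{p+1}=\mL_p\otimes\mI+\sum_iw_i\bP_i^{\otimes p}\otimes\mP_i .
\end{equation}
Hence $\mL_p\otimes\mI\preceq\mL_{p+1}\preceq\mL_p\otimes\mI+\mI\otimes\mH$, and
\begin{equation}\label{eq:mono}
0\le\gamma_{p+1}-\gamma_p\le s,\qquad \gamma_p\le ps .
\end{equation}
The sequence $1-(1-s)^p$ solves $\gamma_{p+1}-\gamma_p=s(1-\gamma_p)$. We show that one side of this equation always holds up to a small error.

\begin{proposition}\label{prop:step}
Let $p\ge1$, $t=\min(ps,1)$ and $\tau=\min(p,1/s)^{-1/5}$. Then
\begin{equation}\label{eq:step}
\gamma_{p+1}-\gamma_p\ge s(1-\gamma_p)-200\,st\tau .
\end{equation}
\end{proposition}

The idea is as follows. The $i$th term of the sum in~\eqref{eq:rec} vanishes when the first $p$ factors lie in the range of $\mI-\bP_i^{\otimes p}$. We make up for this loss by dividing the positive semidefinite matrix $\mL_p-\gamma_p\mI$ among the indices $i$, in proportion to the weight that a lowest eigenvector of $\mL_{p+1}$ puts on each of these ranges. The right proportions may be correlated with the last factor, so we first condition on a few of the other factors.

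\subsubsection{Estimates on the lowest eigenspace}
We will use the following elementary fact. If $\ve{0}\preceq\mX\preceq\mB_j$ for positive definite matrices $\mB_j$, and the numbers $c_j\ge0$ sum to $1$, then
\begin{equation}\label{eq:harm}
\mX\preceq\Big(\sum_jc_j\mB_j^{-1}\Big)^{-1}.
\end{equation}
Indeed, $\mX\preceq\mB$ is equivalent to $\mX^{1/2}\mB^{-1}\mX^{1/2}\preceq\mI$, which is a convex condition on $\mB^{-1}$.

Fix $p$, and write $\gamma=\gamma_p$, $\beta=1-\gamma$ and $\Delta=\gamma_{p+1}-\gamma_p$. Let $\boldsymbol\Theta$ be the orthogonal projection onto the lowest eigenspace of $\mL_{p+1}$, divided by its rank, and put $\av{\mX}=\tr(\boldsymbol\Theta\mX)$. This functional is positive, satisfies $\av{\mI}=1$, and is invariant under permutations of the $p+1$ factors. If $\mX$ acts on fewer factors, $\av{\mX}$ means $\av{\mX\otimes\mI}$. Define
\[
f_j=\sum_iw_i\av{\bP_i^{\otimes j}\otimes\mI^{\otimes(p-j)}\otimes\mP_i}\quad(0\le j\le p),
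\qquad h=f_0,\qquad g=f_0-f_p,\qquad d=\av{\mL_p}-\gamma .
\]
Then $d\ge0$ and $h=\av{\mI\otimes\mH}\ge s$. By~\eqref{eq:rec} and permutation invariance,
\begin{equation}\label{eq:delta}
\av{\mL_{j+1}}-\av{\mL_j}=f_j\quad(1\le j\le p),\qquad \Delta=d+f_p=d+h-g .
\end{equation}

\begin{lemma}\label{lem:apriori}
The following hold.
\begin{itemize}
\item[(a)] We have $f_0\ge\dots\ge f_p\ge0$, and $f_{p-l}\le f_p+lg/p$ for $0\le l\le p$.
\item[(b)] Let $\alpha\ge0$, and let $\mX_i\succeq\ve{0}$ act on the first $p$ factors, with $\sum_i\mX_i\preceq\mL_p-\gamma\mI+\alpha\mI$. Then
\[
\sum_i\av{\mX_i\otimes\mP_i}\le\inf_{0<c<1}\Big(\frac dc+\frac{\alpha h}{1-c}\Big)=\big(\sqrt d+\sqrt{\alpha h}\big)^2 .
\]
\item[(c)] If $\beta>0$, then $h\le4\Delta/\beta^2$.
\item[(d)] If $ps\le1/4$, then $d\le g\le12ps^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By permutation invariance,
\[
f_j-f_{j+1}=\sum_iw_i\av{\bP_i^{\otimes j}\otimes\mI^{\otimes(p-j-1)}\otimes\mP_i\otimes\mP_i}.
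\]
These $p$ differences are nonnegative and nonincreasing in $j$, and their sum is $g$. So the last $l$ of them sum to at most $lg/p$.

(b) Since $\mP_i\preceq\mI$ and $\mP_i\preceq\mH$, \eqref{eq:harm} gives $\mP_i\preceq\mD:=(c\mI+(1-c)\mH^{-1})^{-1}$. The sum is therefore at most $\av{(\mL_p-\gamma\mI)\otimes\mD}+\alpha\av{\mI\otimes\mD}$. Use $\mD\preceq\mI/c$ in the first term and $\mD\preceq\mH/(1-c)$ in the second.

(c) Apply (b) with $\mX_i=w_i(\mI-\bP_i^{\otimes p})$, $\alpha=\gamma$ and $c=1-\sqrt\gamma$. This gives $h-f_p=g\le d/c+\sqrt\gamma\,h$. Hence $ch\le f_p+d/c\le\Delta/c$, and $c\ge\beta/2$.

(d) The matrix $\mX=\sum_iw_i(\mI-\bP_i^{\otimes p})\otimes\mP_i$ satisfies $\av{\mX}=g$. It is bounded above by each of the commuting matrices $\mL_p\otimes\mI$, $\mI\otimes\mH$ and $\mL_p\otimes\mH$. By~\eqref{eq:harm} with equal weights,
\[
\mX\preceq\phi(\mL_p\otimes\mI,\mI\otimes\mH),\qquad \phi(x,y)=\frac{3xy}{1+x+y}.
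\]
For $x\ge\gamma$ and $y\ge s$, put $v=(x-\gamma)+(y-s)$. Since $\gamma,s\le1/4$, we have $3xy\le3\gamma s+\frac34v+\frac34v^2$, and so $\phi(x,y)\le3\gamma s+\frac34v$. Thus $g\le3\gamma s+\frac34(d+h-s)$. On the other hand, $\Delta\le s$ and~\eqref{eq:delta} give $d+h-s\le g$. Hence $d\le g\le12\gamma s\le12ps^2$.
\end{proof}

\subsubsection{Conditioning on a few factors}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
\emph{Step 1: Reductions.}
We always have $\Delta\ge s(1-12t)$. For $ps\le1/4$ this follows from $\Delta\ge h-g$ and Lemma~\ref{lem:apriori}(d), and otherwise it follows from $\Delta\ge0$. This proves~\eqref{eq:step} if $\tau\ge1/2$. If $\beta<\tau<1/2$, then $ps\ge\gamma>1/2$, so the right side of~\eqref{eq:step} is negative. There is also nothing to prove if $\Delta>s\beta$. We may therefore assume
\[
\tau<1/2,\qquad \beta\ge\tau,\qquad \Delta\le s\beta .
\]
Then
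\begin{equation}\label{eq:apriori}
h\le4s/\beta,\qquad g\le16st/\beta,\qquad hd\le64s^2t .
\end{equation}
The first bound is Lemma~\ref{lem:apriori}(c). If $ps\le1/4$, the other two follow from Lemma~\ref{lem:apriori}(d) and $\beta\ge3/4$. If $ps>1/4$, they follow from $g\le h$, $d\le\Delta\le s\beta$ and $t>1/4$.

Let $l=\lceil\tau^{-3}\rceil\le2\tau^{-3}$ and $q=p-l$. Since $\tau^{-5}=t/s\le p$,
\begin{equation}\label{eq:l}
l/p\le2\tau^2<1/2,\qquad ls\le2\tau^2t\le\beta .
\end{equation}
Put $\beta_q=1-\gamma_q$. From~\eqref{eq:mono}, \eqref{eq:l}, and~\eqref{eq:second} with $qs\ge t/2$, we get
\begin{equation}\label{eq:q}
\beta\le\beta_q\le2\beta,\qquad t/3\le\gamma_q\le t .
\end{equation}
We split the $p+1$ factors into three blocks: the first $q$, the next $l$, and the last one. Triple Kronecker products below refer to these blocks. On the first block, let $\mQ_i=\mI-\bP_i^{\otimes q}$, so that $\mL_q=\sum_iw_i\mQ_i$.

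\smallskip
\emph{Step 2: A martingale.}
The matrices $\mR_i=w_i\mH^{-1/2}\mP_i\mH^{-1/2}$ are positive semidefinite and sum to $\mI$. For a word $z\in[m]^j$ with $0\le j\le l$, let
\[
\mR_z=\mR_{z_1}\otimes\dots\otimes\mR_{z_j}\otimes\mI^{\otimes(l-j)}
\]
act on the middle block. Define an auxiliary random word $Z_l\in[m]^l$, with prefixes $Z_j$, by $\PP(Z_j=z)=\av{\mI\otimes\mR_z\otimes\mI}$. In this proof $\PP$ and $\E$ refer to this word. For $z$ of positive probability, set
\[
u_i(z)=\frac{\av{\mQ_i\otimes\mR_z\otimes\mI}}{\av{\mI\otimes\mR_z\otimes\mI}}\in[0,1],
\qquad S(z)=\sum_iw_iu_i(z).
\]
Since $\mL_q\succeq\gamma_q\mI$, we have $S(z)\ge\gamma_q$. The vectors $\ve{u}(Z_j)\in\R^m$ form a martingale, and $\E S(Z_j)=\av{\mL_q}$ for each $j$. By~\eqref{eq:delta}, \eqref{eq:mono} and Lemma~\ref{lem:apriori}(a),
\begin{equation}\label{eq:U}
U:=\av{\mL_q}-\gamma_q=\gamma_{p+1}-\gamma_q-\sum_{j=q}^pf_j\le(l+1)(s-f_p)\le2lg\le\frac{64\tau^2t^2}\beta ,
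\end{equation}
where the last step uses~\eqref{eq:apriori} and~\eqref{eq:l}.

Because $w_i\ge1$ and $0\le u_i\le1$, we have $\|\ve{u}\|^2\le\min(S,S^2)\le\gamma_q^2+2(S-\gamma_q)$. Thus
\[
\E\|\ve{u}(Z_l)\|^2\le t^2+2U\le65t^2,
\]
as $\tau^2/\beta\le1/2$. The $l$ increments of the martingale are orthogonal, so for some $j<l$,
\[
\E\|\ve{u}(Z_{j+1})-\ve{u}(Z_j)\|^2\le V:=65\tau^3t^2 .
\]
Fix this $j$, let $J$ be the last letter of $Z_{j+1}$, and put $\xi=u_J(Z_{j+1})-u_J(Z_j)$. Then $\E\xi^2\le V$. Exchanging the last factor with factor $j+1$ of the middle block shows that, for $z\in[m]^j$,
\begin{equation}\label{eq:swap}
\av{\mI\otimes\mR_z\otimes\mR_i}=\PP(Z_{j+1}=zi),\qquad
\av{\mQ_i\otimes\mR_z\otimes\mR_i}=\PP(Z_{j+1}=zi)\,u_i(zi).
\end{equation}
The second expression is zero when the first is.

\smallskip
\emph{Step 3: A weighted Cauchy--Schwarz inequality.}
For $z\in[m]^j$, let $\omega_i(z)=u_i(z)/S(z)$, or $\omega_i(z)=0$ if $z$ has probability zero. Then $\sum_i\omega_i(z)\le1$. On the first block define the positive definite matrices
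\begin{align}
\mW_{i,z}&=\big(1-\gamma_q\omega_i(z)\big)(\mI-\mQ_i)+\beta_q\big(\omega_i(z)+\tau\big)\mQ_i\label{eq:W1}\\
&=(\mI-\mQ_i)+\omega_i(z)(\mQ_i-\gamma_q\mI)+\beta_q\tau\mQ_i .\label{eq:W2}
\end{align}
We have
\[
\sqrt s\le\av{\mI\otimes\mI\otimes\mH^{1/2}}=\sum_{i,z}w_i\av{\mI\otimes\mR_z\otimes\mP_i\mH^{-1/2}} .
\]
The matrix in each summand is $\mX^\top\mB$, where
\[
\mX=\mW_{i,z}^{1/2}\otimes\mR_z^{1/2}\otimes\mP_i,\qquad
\mB=\mW_{i,z}^{-1/2}\otimes\mR_z^{1/2}\otimes\mP_i\mH^{-1/2}.
\]
The form $(\mX,\mB)\mapsto\av{\mX^\top\mB}$ is symmetric and positive semidefinite. So the Cauchy--Schwarz inequality gives $s\le\Sigma_1\Sigma_2$, where
\[
\Sigma_1=\sum_{i,z}w_i\av{\mW_{i,z}\otimes\mR_z\otimes\mP_i},\qquad
\Sigma_2=\sum_{i,z}\av{\mW_{i,z}^{-1}\otimes\mR_z\otimes\mR_i}.
\]
We now show that $\Sigma_1$ is at most about $\Delta$, and $\Sigma_2$ at most about $1/\beta$.

\smallskip
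\emph{Step 4: The bound on $\Sigma_1$.}
The first term of~\eqref{eq:W2} contributes $f_q\le f_p+lg/p$, and the third contributes $\beta_q\tau(f_0-f_q)\le\beta_q\tau g$. For the second term, $w_i\ge1$ implies $w_i(\mQ_i-\gamma_q\mI)\preceq\mL_q-\gamma_q\mI$. Its contribution is therefore at most $\sum_i\av{\mX_i\otimes\mP_i}$, where
\[
\mX_i=(\mL_q-\gamma_q\mI)\otimes\sum_z\omega_i(z)\mR_z\succeq\ve{0}.
\]
By~\eqref{eq:rec} and~\eqref{eq:mono},
\[
\sum_i\mX_i\preceq(\mL_q-\gamma_q\mI)\otimes\mI\preceq\mL_p-\gamma\mI+ls\,\mI .
\]
So Lemma~\ref{lem:apriori}(b) bounds this contribution by $(\sqrt d+\sqrt{lsh})^2$. Using $\Delta=d+f_p$, then \eqref{eq:apriori}--\eqref{eq:q} and $\tau\le\beta$, we obtain
\begin{equation}\label{eq:S1}
\Sigma_1\le\Delta+\frac lpg+\beta_q\tau g+2\sqrt{ls\,hd}+lsh
\le\Delta+(32+32+23+8)st\tau=\Delta+95st\tau .
\end{equation}

\smallskip
\emph{Step 5: The bound on $\Sigma_2$.}
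Write $\omega=\omega_J(Z_j)$, $S=S(Z_j)$ and $u=u_J(Z_{j+1})=\omega S+\xi$. By~\eqref{eq:swap} and~\eqref{eq:W1},
\[
\Sigma_2=\E\Big[\frac{1-u}{1-\gamma_q\omega}+\frac{u}{\beta_q(\omega+\tau)}\Big].
\]
Since $S\ge\gamma_q$ and $1-\gamma_q\omega\ge\beta_q$, the first fraction is at most $1+|\xi|/\beta_q$. For the second, the inequality $\xi\le\gamma_q\tau+\xi^2/(4\gamma_q\tau)$ gives
\[
u\le\gamma_q(\omega+\tau)+\omega(S-\gamma_q)+\frac{\xi^2}{4\gamma_q\tau},
\qquad\text{so}\qquad
\frac u{\omega+\tau}\le\gamma_q+(S-\gamma_q)+\frac{\xi^2}{4\gamma_q\tau^2}.
\]
As $\beta_q+\gamma_q=1$, it follows that
\[
\beta\Sigma_2\le\beta_q\Sigma_2\le1+\kappa,\qquad \kappa:=\sqrt V+U+\frac V{4\gamma_q\tau^2}.
\]
By~\eqref{eq:q}, \eqref{eq:U} and $\tau<1/2$, we have $\beta\kappa\le(6+32+49)t\tau=87t\tau$. Hence
\[
\Sigma_1\ge\frac s{\Sigma_2}\ge\frac{s\beta}{1+\kappa}\ge s\beta-87st\tau .
\]
Together with~\eqref{eq:S1}, this gives $\Delta\ge s\beta-182st\tau$.
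\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho_p=200s\min(p,1/s)^{4/5}$, which is nondecreasing in $p$. Proposition~\ref{prop:step} says that
\[
1-\gamma_{p+1}\le(1-s)(1-\gamma_p)+s\rho_p .
\]
Since $\gamma_1=s$, induction gives $1-\gamma_p\le(1-s)^p+\rho_p(1-(1-s)^p)$. That is, $\gamma_p\ge(1-\rho_p)(1-(1-s)^p)$.

It remains to obtain the factor $3/4$, for which we may assume $p\ge2$. Put $x=(p-1)s$. By~\eqref{eq:second},
\[
\frac{1-(1-s)^p}{\gamma_p}\le(1+x)\int_0^1(1-sy)^{p-1}\,dy\le\frac{(1+x)(1-e^{-x})}x .
\]
The last expression tends to $1$ as $x\to0$ and as $x\to\infty$. At a critical point $e^x=1+x+x^2$, and its value there is $(1+x)^2/(1+x+x^2)\le4/3$.
\end{proof}

\subsection{Lower bound from equicorrelated rows}\label{subsec:equi}

\begin{proof}[Proof of Proposition~\ref{prop:equi}]
The Gram matrix of the rows is $s\mI+(1-s)\ve{1}\ve{1}^\top$, with least eigenvalue $s$. Let $\ve{c}_0,\dots,\ve{c}_m$ be an orthonormal basis of $\R^{m+1}$. Up to an isometry, the rows are $\ve{a}_i=\sqrt s\,\ve{c}_i-\sqrt{1-s}\,\ve{c}_0$, and RK acts on their span $\mathcal V$. This is a hyperplane; let $\ve{z}$ be a unit normal to it.

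On $\R^{m+1}$, the projection $\bP_i=\mI-\ve{a}_i\ve{a}_i^\top$ fixes $\ve{c}_j$ for $j\notin\{0,i\}$. It maps $\ve{c}_i$ and $\ve{c}_0$ to $\sqrt{1-s}\,\ve{y}_i$ and $\sqrt s\,\ve{y}_i$, where $\ve{y}_i=\sqrt{1-s}\,\ve{c}_i+\sqrt s\,\ve{c}_0$ is a unit vector. Put
\[
\ve{v}=\sum_{i=1}^m\ve{c}_i^{\otimes p}+\alpha\,\ve{c}_0^{\otimes p},\qquad \alpha=\frac{(s(1-s))^{p/2}}{1-s^p}.
\]
For each $i\in[m]$,
\[
\|(\mI-\bP_i^{\otimes p})\ve{v}\|^2=1+\alpha^2-\big((1-s)^{p/2}+\alpha s^{p/2}\big)^2=1-\frac{(1-s)^p}{1-s^p}.
\]
Let $\ve{v}'$ be the orthogonal projection of $\ve{v}$ onto $\mathcal V^{\otimes p}$. This projection commutes with each $\bP_i^{\otimes p}$, so replacing $\ve{v}$ by $\ve{v}'$ does not increase these norms. Since $\mI-(\mI-\ve{z}\ve{z}^\top)^{\otimes p}\preceq\sum_j(\ve{z}\ve{z}^\top)^{(j)}$ and $p\ge2$,
\[
\|\ve{v}-\ve{v}'\|^2\le p\Big(\sum_{i=1}^mz_i^2+\alpha^2z_0^2\Big)\le p(1+\alpha^2).
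\]
Thus $\|\ve{v}'\|^2\ge m-p(1+\alpha^2)$. The Rayleigh quotient of $\mL_p$ at $\ve{v}'$ bounds $\gamma_p=m(1-\mu_p)$ from above, and the claim follows as $m\to\infty$.
\end{proof}

\section{High-Probability Bounds}\label{sec:tail}
We now deduce Theorem~\ref{thm:tail} from Theorem~\ref{thm:main} and Lemma~\ref{lem:two}. We first record how the quantities in~\eqref{eq:T} respond to changes in their arguments. Let $F_{a,b}(\theta)=(a\theta+b)/\Lambda(\theta)$. Clearly $T$ is nondecreasing in both arguments, and $T(\lambda a,b)\le\lambda T(a,b)$ for $\lambda\ge1$.

\begin{lemma}\label{lem:T}
For $a,\theta>0$ and $b,c,x\ge0$,
\[
ma\le T(a,b)\le m(\sqrt a+\sqrt b)^2,\qquad
F_{a,b}(\theta+x)\le e^xF_{a,b}(\theta),\qquad
T(a,b+c)\le e^{2\sqrt{c/a}}\,T(a,b).
\]
\end{lemma}

\begin{proof}
We have $\theta/(1+\theta)\le1-e^{-\theta}\le m\Lambda(\theta)\le\theta$, the last step by Jensen's inequality. This gives the first claim.

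Both $\Lambda(\theta)$ and $\Lambda(\theta)/(1-e^{-\theta})$ are nondecreasing. The function $(1-e^{-\theta})/\theta=\int_0^1e^{-\theta y}dy$ decreases by a factor of at most $e^x$ when $\theta$ increases by $x$. This gives the second claim.

For the third, we may assume $c>0$. For $x>0$, the preceding estimates give
\[
F_{a,b+c}(\theta+x)\le e^xF_{a,b}(\theta)+\frac{mc(1+x)}x\le e^x\Big(1+\frac c{ax}\Big)F_{a,b}(\theta).
\]
Take $x=\sqrt{c/a}$ and minimize over $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}, upper bound]
Let $\zeta=\min\{1/4,200s^{1/5}\}$. For $0\le y\le1/2$,
\[
\log\frac{1-(1-\zeta)y}{1-y}\le2\zeta y\le-2\zeta\log(1-y).
\]
Since $(1-s)^p\le e^{-ps}$, Theorem~\ref{thm:main} therefore gives $-\log\mu_p\ge(1-2\zeta)\Lambda(ps)$.

Suppose that $a_0,b_0\ge0$ satisfy $\log c_{n,p}\le a_0ps+b_0$ for all even $p$. By Lemma~\ref{lem:moment} and Markov's inequality, for such $p$,
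\[
\PP\big(\|\ve{e}_k\|\ge\varepsilon\|\ve{e}_0\|\big)\le\exp\big((a+a_0)ps+b_0-k(1-2\zeta)\Lambda(ps)\big).
\]
This is at most $\delta$ once $k\ge F_{a+a_0,b+b_0}(ps)/(1-2\zeta)$. For each $\theta>0$ there is an even $p$ with $\theta\le ps\le\theta+2s$. So Lemma~\ref{lem:T} gives
\[
K\le1+\frac{e^{2s}}{1-2\zeta}\,T(a+a_0,b+b_0)
\le1+\frac{e^{2s}}{1-2\zeta}\Big(1+\frac{a_0}a\Big)e^{2\sqrt{b_0/a}}\,T(a,b).
\]
Here $e^{2s}/(1-2\zeta)=1+O(s^{1/5})$. Also $1\le sT(a,b)$, because $sa\ge\log2$ and $m\ge3$.

The choice $a_0=(\log n)/(4s)$, $b_0=0$ gives the first term of the minimum in the theorem. For the second, let $\nu=(ns)^{1/3}$. Since $\sqrt{np}/2\le(\nu p+n/\nu)/4$, we may take $a_0=\nu/(4s)$ and $b_0=n/(4\nu)$. Then
\[
\frac{a_0}a+2\sqrt{\frac{b_0}a}\le\frac{\nu}{4\log2}+\frac{\nu}{\sqrt{\log2}}\le2\nu . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}, lower bound]
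By enlarging $C$, we may assume $s\le1/6$. In the example of Lemma~\ref{lem:two}, $\|\ve{e}_k\|\ge\varepsilon$ if and only if $B_k\le j$, where
\[
j=\Big\lfloor\frac{\log(1/\varepsilon)}{-\log(1-s)}\Big\rfloor\ge1,
\qquad (1-3s)a\le(1-s)a-1\le j\le a .
\]
Thus $\PP(B_K\le j)\le\delta<1/2$. If the mean of a binomial distribution is an integer, it is also a median~\cite{KB}. So $\PP(B_{mj}\le j)\ge1/2$, and hence $K>mj$.

We use the standard estimate $\binom Kj\ge(8j(1-j/K))^{-1/2}e^{K\mathsf h(j/K)}$ for $0<j<K$, where $\mathsf h$ is the binary entropy in nats~\cite[Lemma~4.7.1]{Ash}. It gives
\[
\delta\ge\PP(B_K=j)\ge(8j)^{-1/2}e^{-b'},\qquad
b':=j\log\frac{mj}K+(K-j)\log\frac{1-j/K}{1-1/m}.
\]
So $b\le b'+c$ with $c=\frac12\log(8j)$. Since $0<j/K<1/m$, differentiation shows that
\[
b'=\max_{\theta>0}\big(K\Lambda(\theta)-j\theta\big)>0 .
\]
At the maximizer $F_{j,b'}(\theta)=K$, so $T(j,b')\le K$. By Lemma~\ref{lem:T},
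\[
(1-3s)\,T(a,b)\le T(j,b)\le T(j,b'+c)\le e^{2\sqrt{c/j}}K .
\]
Finally $j\ge(\log2)/(2s)$, so $c/j=O(s\log(1/s))$.
\end{proof}

\section{Conclusions}
When $s<1$, the moment, variance and confidence bounds of~\cite{ACHLR} for projection methods can be improved substantially. As $s\to0$, a single pair of nearly parallel rows sets the limit of that improvement. It is asymptotically extremal for every $\mu_p$, uniformly in the size of the system. Under the dimension conditions following Theorem~\ref{thm:tail}, it also determines the worst-case iteration count of row-normalized RK to leading order, at every confidence level above $1/2$.

Several questions remain. For fixed $s$ and $p\ge3$ we do not know the exact infimum of $(1-\mu_p)/\pi_*$. Proposition~\ref{prop:equi} suggests the value $1-(1-s)^p/(1-s^p)$, which we have proved only for $p=2$. The dependence on $n$ in Theorem~\ref{thm:tail} enters only through Lemma~\ref{lem:moment}, and it may be removable. Our arguments rely on linearity, so they do not address the method for linear inequalities that is also treated in~\cite{ACHLR}.

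\begin{thebibliography}{99}

\bibitem{AWL} A.~Agaskar, C.~Wang, and Y.~M. Lu. Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. In \emph{IEEE GlobalSIP}, 2014.

\bibitem{ACHLR} T.~Anderson, M.~Collins, J.~Haddock, J.~Lok, and E.~Rebrova. Beyond expectation: concentration inequalities for randomized iterative methods. arXiv:2511.20877, 2025.

\bibitem{Ash} R.~B. Ash. \emph{Information Theory}. Interscience, 1965.

\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On convergence rate of the randomized Kaczmarz method. \emph{Linear Algebra Appl.}, 553, 2018.

\bibitem{BMVZ} T.~Bergamaschi, T.~Metger, T.~Vidick, and T.~Zhang. Derandomised tensor product gap amplification for quantum Hamiltonians. arXiv:2510.01333, 2025.

\bibitem{BN} V.~D. Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 27, 2005.

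\bibitem{BH} F.~G. S.~L. Brand\~ao and A.~W. Harrow. Product-state approximations to quantum ground states. In \emph{STOC}, 2013.

\bibitem{DD1} M.~Derezi\'nski and X.~Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.

\bibitem{DD2} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Found. Comput. Math.}, 22, 2022.

\bibitem{KB} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica}, 34, 1980.

\bibitem{LW} C.-P. Lee and S.~J. Wright. Random permutations fix a worst case for cyclic coordinate descent. \emph{IMA J. Numer. Anal.}, 39, 2019.

\bibitem{LL} D.~Leventhal and A.~S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35, 2010.

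\bibitem{LX} Z.~Lu and L.~Xiao. On the complexity analysis of randomized block-coordinate descent methods. \emph{Math. Program.}, 152, 2015.

\bibitem{Nes} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22, 2012.

\bibitem{PP} N.~Pritchard and V.~Patel. Solving, tracking and stopping streaming linear inverse problems. \emph{Inverse Problems}, 40, 2024.

\bibitem{Pro} V.~Yu. Protasov. The generalized joint spectral radius. A geometric approach. \emph{Izv. Math.}, 61, 1997.

\bibitem{RTan} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Math. Program.}, 144, 2014.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.

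\bibitem{YD} R.~Yu and J.~Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

\end{thebibliography}

\end{document}
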